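# Empirical Risk Minimization with Relative Entropy Regularization: Universality for Lautum Information and a Classification of Information Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of empirical risk minimization with relative entropy regularization (ERM-RER) has been bounded through the lautum information between datasets and models, in analogy with mutual information bounds on generalization. This paper determines when any learning algorithm can make the lautum information small, uniformly over the data distribution, and treats the same question for general $\varphi$-informations. For bounded losses and convex families of distributions on a countable data space, only two answers occur. If $\varphi(t)\le C(1+t^\alpha)$ for some $\alpha<2$, as for mutual information, the learnable problems are those with algorithms that are stable in total variation. For every other $\varphi$, including that of lautum information, they are exactly the problems that ERM-RER solves with one fixed reference measure. In noiseless classification a third answer appears at quadratic growth, and points, lines and planes separate the three. Finally, small lautum information requires a dataset size logarithmic in the representation dimension, and this suffices up to the cost of proper replicable learning.

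## I. Introduction

Generalization is often explained by showing that the model selected by an algorithm carries little information about the dataset. The first measure used in this way was mutual information [2], [3]. Bounds through Rényi informations, general $\varphi$-informations and maximal leakage followed [4]. For ERM-RER, Perlaza *et al.* [1] bounded the expected sensitivity through the lautum information [5], which also enters the exact generalization error of that algorithm [6]. General divergences have since been used as regularizers as well [7].

Such a bound explains learning only if some accurate algorithm makes it small. For mutual information, this question was raised in [8] and settled for binary classification: the condition is finite Littlestone dimension [9]–[11], which also characterizes learning under approximate differential privacy [12]. The closest earlier work is that of Moran, Schefler and Shafer [11], who sort notions of stability into two families. The first compares the output with a reference measure that may depend on the data distribution, and corresponds to approximate privacy. The second uses a reference measure fixed in advance, or a worst-case bound on likelihood ratios. It corresponds to pure privacy, and hence to finite representation dimension [13], [14].

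Every $\varphi$-information is an average comparison with a reference that depends on the data distribution, so all of them might be expected to belong to the first family. This paper shows otherwise. Its main tool (Theorem 1) extracts a distribution-independent reference measure from any algorithm with bounded $\varphi$-information, unless $\varphi$ is bounded near zero and grows at most like a power below two. This gives a classification of information measures (Theorem 2), under which ERM-RER is universal for lautum information. At quadratic growth, noiseless problems exhibit a notion of learnability that coincides with neither family (Theorem 3). For Rényi informations and noiseless binary classification, the outcome is the following.

| Order | Example | Learnable classes | Hyperplanes in dimension $d$ |
|---|---|---|---|
| $\alpha\le0$ or $\alpha>2$ | lautum information | finite representation dimension | $d=1$ |
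| $\alpha=2$ | $\chi^2$-information | strictly between the other two | $d\le2$ |
| $0<\alpha<2$ | mutual information | finite Littlestone dimension | all $d$ |

Lautum information and pure privacy thus allow the same classes to be learned. Their sample complexities can nevertheless differ exponentially (Theorem 4).

Section II fixes the setting. Section III identifies the problems that ERM-RER solves. Section IV states the main results, and Section V lists what remains open. The theorems are proved in the appendices.

## II. Problem Formulation

### A. Learning Problems

A *learning problem* consists of a measurable data space $\mathcal Z$, a standard Borel space of models $\mathcal M$, a measurable loss $\ell:\mathcal M\times\mathcal Z\to[0,1]$, a nonempty class $\mathcal H\subseteq\mathcal M$, and a nonempty family $\mathcal P$ of distributions on $\mathcal Z$. The empirical and population risks are
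$$\mathsf L_z(\theta)=\frac1n\sum_{j=1}^n\ell(\theta,z_j),\qquad \mathsf R_D(\theta)=\int\ell(\theta,\cdot)\,\mathrm dD .$$

Two kinds of problems are considered.

- A problem is *convex* if $\mathcal P$ is closed under finite mixtures. Learning with arbitrary label noise is an example.
- A problem is *noiseless* if $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, models are measurable labeling rules, correct labels have zero loss, and $\mathcal P=\bigcup_{h\in\mathcal H}\mathcal P_h$. Here $\mathcal P_h$ is the set of all laws of pairs $(X,h(X))$, so that $h$ is a ground truth model as in [1]. Each $\mathcal P_h$ is convex, but their union usually is not.

*Binary classification* means the noiseless problem with $\mathcal X$ countable, $\mathcal Y=\{0,1\}$, $\mathcal M=\{0,1\}^{\mathcal X}$ and the zero-one loss.

### B. Notation and Information Measures

Logarithms are natural. An *algorithm of size $n$* is a Markov kernel $z\mapsto A_z$ from $\mathcal Z^n$ to $\mathcal M$. For $Z\sim D^n$ and $\Theta\sim A_Z$, the law of $\Theta$ is denoted by $A_D$.

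A *generator* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ that vanishes exactly at $1$. The associated divergence between measures with densities $p$ and $p'$ is $\int p'\varphi(p/p')$, with the usual limiting conventions. It is jointly convex and satisfies the data processing inequality.

**Definition 1 ($\varphi$-Information).** The quantity $I_\varphi(A,D)$ is the $\varphi$-divergence of the law of $(Z,\Theta)$ from the product of its marginals.

The generators $t\log t-t+1$, $\;t-1-\log t$, $\;(t-1)^2$ and $|t-1|/2$ give, respectively, the mutual information, the lautum information
$$\mathtt L(A,D)=\mathbb E\,\mathrm{KL}(A_D\|A_Z),$$
the $\chi^2$-information, and $I_{\rm TV}(A,D)=\mathbb E\,\mathrm{TV}(A_Z,A_D)$. The Rényi order $\alpha$ corresponds to $(t^\alpha-\alpha t+\alpha-1)/(\alpha^2-\alpha)$. Its limits at $\alpha=0$ and $\alpha=1$ give lautum and mutual information.

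**Definition 2 (Growth Types).** A generator is

- *subcritical* if $\varphi(t)\le C(1+t^\alpha)$ for all $t>0$, for some $C$ and some $\alpha\in(1,2)$;
- *supercritical* if $\varphi(t)/(1+t^2)$ is unbounded on $(0,\infty)$;
- *critical* otherwise.

The generator of lautum information is supercritical because it is unbounded near zero.

### C. Relative Entropy Regularization

For a $\sigma$-finite reference measure $Q$ and a factor $\lambda>0$, ERM-RER minimizes $\int\mathsf L_z\,\mathrm dP+\lambda\,\mathrm{KL}(P\|Q)$ over probability measures $P$. Its solution [1] defines the algorithm
$$\frac{\mathrm dA_z}{\mathrm dQ}(\theta)=\frac{e^{-\mathsf L_z(\theta)/\lambda}}{\int e^{-\mathsf L_z/\lambda}\,\mathrm dQ}.\tag{1}$$
Since the loss is bounded, (1) is defined only for finite nonzero $Q$, which may then be normalized.

## III. $(\delta,\epsilon)$-Optimality

In [1], optimality and coherence refer to the empirical risk on one dataset. The versions below refer to the population risk and are uniform over $\mathcal P$. Put
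$$\mathcal G_D(\delta)=\Big\{\theta:\ \mathsf R_D(\theta)\le\inf_{h\in\mathcal H}\mathsf R_D(h)+\delta\Big\}.$$

**Definition 3.** An algorithm is *$(\delta,\epsilon)$-optimal* if $A_D(\mathcal G_D(\delta))\ge1-\epsilon$ for all $D\in\mathcal P$. A problem is *ERM-RER-learnable* if, for all $\delta,\epsilon>0$, some algorithm of the form (1) is $(\delta,\epsilon)$-optimal.

**Definition 4.** A probability measure $Q$ is *uniformly coherent* if $\inf_{D\in\mathcal P}Q(\mathcal G_D(\delta))>0$ for every $\delta>0$.

To obtain such a measure, it suffices to find a measure $Q_j$ for each $\delta=1/j$ and take $\sum_j2^{-j}Q_j$. The next lemma is a form of the standard analysis of the exponential mechanism [13], [15].

**Lemma 1.** *A problem is ERM-RER-learnable if and only if it has a uniformly coherent measure $Q$. Given such a $Q$ and $\delta,\epsilon>0$, there is a $\lambda$ for which (1) is $(\delta,\epsilon)$-optimal for all large $n$ and satisfies $\sup_DI_\varphi(A,D)=O(n^{-1/2})$ for every generator.*

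*Proof.* For a probability measure $Q$, (1) gives $A_z\le e^{1/\lambda}Q$. Thus $(\delta,1/2)$-optimality implies $Q(\mathcal G_D(\delta))\ge e^{-1/\lambda}/2$, which proves necessity.

Let $Q$ be uniformly coherent. Write $g_z$ for the density in (1), and $g_D$ for the same expression with $\mathsf R_D$ in place of $\mathsf L_z$. The measure $g_DQ$ gives the complement of $\mathcal G_D(\delta)$ mass at most $e^{-\delta/(2\lambda)}/Q(\mathcal G_D(\delta/2))$. Choose $\lambda$ to make this at most $\epsilon/2$ for all $D\in\mathcal P$.

Both densities lie in $[e^{-1/\lambda},e^{1/\lambda}]$, and $\mathbb E|\mathsf L_Z(\theta)-\mathsf R_D(\theta)|\le n^{-1/2}$ for each $\theta$. Hence $\mathbb E|g_Z(\theta)-g_D(\theta)|\le C_\lambda n^{-1/2}$, which gives optimality for large $n$. The ratio $\mathrm dA_Z/\mathrm dA_D=g_Z/\mathbb Eg_Z$ is within $O(n^{-1/2})$ of $1$ in mean. It lies in $[e^{-2/\lambda},e^{2/\lambda}]$, where $\varphi$ is Lipschitz. ∎

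## IV. Sensitivity and Information

The sensitivity of an algorithm to the deviation from $A_z$ to $A_D$ is $\int\mathsf L_z\,\mathrm dA_D-\int\mathsf L_z\,\mathrm dA_z$. Its expected absolute value is at most $I_{\rm TV}\le\sqrt{\mathtt L/2}$, by Pinsker's inequality. Every other generator also controls it. Indeed, for each $\eta>0$, convexity gives a constant $C_\eta$ with $|t-1|\le\eta+C_\eta\varphi(t)$, so
$$I_{\rm TV}\le\eta+C_\eta I_\varphi .\tag{2}$$

**Definition 5 ($\varphi$-Learnability).** A problem is *$\varphi$-learnable* if, for all $\delta,\epsilon,\eta>0$, some $(\delta,\epsilon)$-optimal algorithm satisfies $\sup_{D\in\mathcal P}I_\varphi(A,D)\le\eta$. For $\varphi(t)=|t-1|/2$, it is called *TV-learnable*.

### A. Distribution-Independent Reference Measures

The first theorem concerns algorithms alone and involves no loss function.

**Theorem 1.** *Let $\varphi$ be critical or supercritical. For every $n$, $B<\infty$ and $\gamma>0$, there is a constant $T=T(\varphi,n,B,\gamma)$ with the following property. Suppose that an algorithm of size $n$ satisfies $I_\varphi(A,D)\le B$ on a convex set $\mathcal C$ of distributions. Then some probability measure $Q$ satisfies*
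$$A_D(G)\le\gamma+T\,Q(G)\quad\text{for all }D\in\mathcal C\text{ and all measurable }G.\tag{3}$$
*If $\varphi$ is supercritical, one may take $Q=A_{D_0}$ for any $D_0\in\mathcal C$.*

*Proof.* See Appendix A. ∎

The role of the exponent two can be seen on deterministic algorithms. An output of probability $p$ contributes at least $p^2\varphi(1/p)$ to the information. Above quadratic growth, one rare output is already expensive. At quadratic growth, many rare outputs together are. A randomized algorithm can hide a rare output by also producing it on more common datasets, and the proof shows that this leads to (3).

### B. Classification of Information Measures

**Theorem 2.**

*(a) Let $\varphi$ be supercritical and the problem be convex or noiseless, or let $\varphi$ be critical and the problem be convex. The following are equivalent:*

1. *For every $\delta>0$, some $(\delta,1/4)$-optimal algorithm has $\sup_{D\in\mathcal P}I_\varphi(A,D)<\infty$.*
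2. *The problem is $\varphi$-learnable.*
3. *The problem is ERM-RER-learnable.*

*(b) Let $\varphi$ be subcritical and $\mathcal Z$ be countable. A problem is $\varphi$-learnable if and only if it is TV-learnable.*

*Proof.* See Appendix B. ∎

For convex problems on countable data spaces, this covers every generator. Part (a) says that if accurate algorithms with finite worst-case lautum information exist, then ERM-RER with a single reference measure is accurate and drives that information to zero.

In binary classification, both conditions have known combinatorial forms.

- TV-learnability is equivalent to finite Littlestone dimension, that is, to the existence of an online predictor with a finite mistake bound on $\mathcal H$. This follows from [12] and [16] and is recorded in [11].
- A uniformly coherent measure exists if and only if
$$\kappa=\inf_Q\ \sup_{D\in\mathcal P}\ \log\frac1{Q(\mathcal G_D(1/4))}\tag{4}$$
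is finite, where $Q$ ranges over probability measures (see Lemma 3). Up to an additive constant, $\kappa$ is the representation dimension, which characterizes pure private learning [13].

**Corollary 1.** *In binary classification, $\varphi$-learnability is equivalent to finite Littlestone dimension for subcritical $\varphi$, and to $\kappa<\infty$ for supercritical $\varphi$.*

### C. The Critical Case

By Lemma 1 and (2), ERM-RER-learnability implies $\varphi$-learnability, which implies TV-learnability. For critical generators and noiseless problems, neither implication can be reversed.

Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$, a countable field. Let $\mathcal H_d$ consist of the indicators of affine hyperplanes of $\mathcal X=\mathbb F^d$.

**Theorem 3.** *Binary classification with the class $\mathcal H_d$ is $\varphi$-learnable*

- *if and only if $d=1$, when $\varphi$ is supercritical;*
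- *if and only if $d\le2$, when $\varphi$ is critical;*
- *for every $d$, when $\varphi$ is subcritical.*

*Moreover, if $d\ge3$ and $\varphi$ is critical, every $(1/16,1/4)$-optimal algorithm has $\sup_{D\in\mathcal P}I_\varphi(A,D)=\infty$.*

*Proof.* See Appendix C. ∎

Lines were used by Feldman and Xiao [14] to separate pure from approximate privacy. Theorem 3 shows that $\chi^2$-information separates lines from planes, although the two classes behave alike under both notions of privacy.

### D. Dataset Size for Small Lautum Information

An algorithm is *$\epsilon$-replicable* [17] if, for each $D\in\mathcal P$, two runs with the same random seed on independent datasets agree with probability at least $1-\epsilon$.

**Theorem 4.** *Consider binary classification, and let $0<\delta<1/4$ and $0<\epsilon<1/15$.*

*(a) Every $(\delta,1/4)$-optimal algorithm of size $n$ satisfies*
$$\sup_{D\in\mathcal P}\mathtt L(A,D)\ge(1-4\delta)^n\Big(\frac{3\kappa}4-2\Big).$$

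*(b) Let $\mathcal H$ be finite. Suppose that some algorithm of size $m$, with outputs in $\mathcal H$, is $\epsilon$-replicable and $(\delta,\epsilon)$-optimal. Then some $(2\delta,15\epsilon)$-optimal algorithm satisfies*
$$n\le Cm\log\frac{\kappa+1}{\delta\epsilon},\qquad\sup_{D\in\mathcal P}\mathtt L(A,D)\le24\,\epsilon\log\frac3\epsilon,$$
*where $C$ is a universal constant.*

*Proof.* See Appendix D. ∎

Fix small accuracy and confidence parameters. Approximately private learners with finite range can be made replicable at polynomial cost [18]. By [19], $m$ can therefore be taken polynomial in the Littlestone dimension. For finite classes of bounded Littlestone dimension and large $\kappa$, the least dataset size permitting $\mathtt L\le1$ is thus $\Theta(\log\kappa)$. Pure privacy requires $\Theta(\kappa)$ data points [13].

For thresholds on $N$ points, $\kappa=\Theta(\log N)$ [14], and $m$ is polynomial in $\log^*N$ [18], [20]. The required dataset size is therefore $(\log\log N)^{1+o(1)}$. A related doubly logarithmic dependence is known for histograms under truncated concentrated privacy [21].

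## V. Final Remarks

Lautum and mutual information give bounds of the same form, but those bounds can be made small on different sets of problems. The reach of lautum information is exactly that of ERM-RER with a uniformly coherent reference measure. These conclusions concern unconditional information, uniformly over $\mathcal P$. Measures that condition on a larger sample behave differently and can be bounded for every VC class [22].

Two questions are not resolved here. For noiseless problems, no combinatorial description of the critical case is given, and it is not shown that all critical generators define the same learnable classes. Also, the upper and lower bounds on the dataset size in Theorem 4 differ by a factor involving $m$.

## Appendix A: Proof of Theorem 1

**Step 1: Two experiments.** Let $D_1,\dots,D_M$ be random elements of $\mathcal C$ that take finitely many values, and put $\bar D=M^{-1}\sum_iD_i\in\mathcal C$. Independently, draw $c=(c_1,\dots,c_n)$ uniformly from $\{1,\dots,M\}^n$. Then draw independent points $Z_j\sim D_{c_j}$. Given the $D_i$, the dataset $Z$ has law $\bar D^n$.

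In the first experiment, $\Theta\sim A_Z$. In the second, $\Theta\sim A_{\bar D}$, independently of $(c,Z)$ given the $D_i$. The conditional law of $c$ given all other variables is the same in both. The $\varphi$-divergence between the experiments is therefore $\mathbb EI_\varphi(A,\bar D)\le B$. By data processing and $\varphi\ge0$, an event with probabilities $u$ and $v$ in the two experiments satisfies
$$v\,\varphi(u/v)\le B.\tag{5}$$

**Step 2: Generators unbounded near zero.** Take $M=2$, $D_1=D$, $D_2=D_0$ and the event $\{c=(2,\dots,2),\ \Theta\in G\}$. Then
$$u=2^{-n}A_{D_0}(G),\qquad v=2^{-n}A_{\bar D}(G)\ge4^{-n}A_D(G).$$
If $A_D(G)>\gamma$, then (5) gives $\varphi(u/v)\le4^nB/\gamma$. Since $\varphi(0+)=\infty$, this forces $u/v\ge t_0$ for some $t_0=t_0(\varphi,n,B,\gamma)>0$. Thus (3) holds with $Q=A_{D_0}$ and $T=2^n/t_0$.

Two cases remain, and they are treated together.

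- *Case S:* $\limsup_{t\to\infty}\varphi(t)/t^2=\infty$. Let $\pi$ be the point mass at some $D\in\mathcal C$. Take $D_1=D$, $D_i=D_0$ for $i\ge2$, and $J=1$.
- *Case C:* $\varphi$ is critical, so that $\limsup_{t\to\infty}\varphi(t)/t^\alpha=\infty$ for all $\alpha<2$. Let $\pi$ be any finitely supported probability measure on $\mathcal C$. Take the $D_i$ independent with law $\pi$, and $J=M$.

**Step 3: Types.** Let $M\ge2n$. The *type* of $c$ records the positions where $c_j=1$, together with the partition of the other positions according to equality of their entries. There are at most $K=(n+1)^n$ types. A type whose partition has $b$ blocks has probability $(M-1)\cdots(M-b)/M^n$.

Define the *weight* of a type to be $w=n-b$ if the entry $1$ occurs, and $w=0$ otherwise. Thus $w\ge1$ exactly when $1$ occurs. Every type of weight $w$ has probability at most $M^{-w}$. If $w\ge1$, it has probability at least $2^{-n}M^{-w}$.

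In the first experiment, the law of $\Theta$ given $D_1=D$ and the type does not depend on $M$. Let $\mu_w^D$ be the sum of these laws over the types of weight $w$. Then:

- $\mu_n^D=A_D$;
- $\mu_0^D=\mu_0$ does not depend on the value $D$ of $D_1$, and is a multiple of $A_{D_0}$ in Case S;
- $\sum_w\mu_w^D$ has total mass at most $K$.

Let $\mathbb P_*$ be the law of $(D,\theta)$ when $D\sim\pi$ and $\theta\sim A_D$. Let $\rho_w(D,\theta)$ be the ratio of the densities of $\mu_w^D$ and $A_D$ with respect to a common dominating measure. Pairs at which the density of $A_D$ vanishes are excluded from the events $F_w$ below. Note that $\rho_n=1$ and $\mathbb E_*\sum_w\rho_w\le K$.

**Step 4: Descent from weight $n$ to weight $0$.** Put $\gamma'=\gamma/(n+1)$. We construct numbers $1=s_n\ge\dots\ge s_0>0$, depending only on $(\varphi,n,B,\gamma)$, such that each event
$$F_w=\Big\{\sum_j\rho_j\le K/\gamma',\quad\rho_w\ge s_w,\quad\rho_j<s_{w-1}\text{ for all }j<w\Big\},\qquad1\le w\le n,$$
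has $\mathbb P_*$-probability at most $\gamma'$.

Suppose that $s_w$ is given. For an integer $M$ to be chosen, put $s_{w-1}=\min\{s_w,M^{-w}\}$ and $\beta=\mathbb P_*(F_w)$. Define
$$E_1=\{c\text{ has weight }w,\ (D_1,\Theta)\in F_w\},$$
and define $E_i$ in the same way with index $i$ in the role of index $1$. Let $u$ and $v$ be the probabilities of $\bigcup_{i\le J}E_i$ in the two experiments. Within each experiment, these $J$ events are equally likely.

The event $E_i$ requires $i$ to occur in $c$, so at most $n$ of the events occur together. Hence
$$u\ge\frac Jn\,2^{-n}M^{-w}\,\mathbb E_*[\rho_w\mathbf 1_{F_w}]\ge\frac{Js_w\beta}{n2^nM^w}.\tag{6}$$
In the second experiment, $c$ is independent of $(D_1,\Theta)$, and this pair has the same law as in the first experiment. Splitting that law according to types gives
$$v\le JKM^{-w}\sum_{j=0}^nM^{-j}\,\mathbb E_*[\rho_j\mathbf 1_{F_w}]\le\frac{JK(n+K/\gamma')\beta}{M^{2w}}.\tag{7}$$
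The last step uses $\rho_j<M^{-w}$ for $j<w$, and $\sum_j\rho_j\le K/\gamma'$ for the other terms.

Set
$$a=\frac{s_w}{n2^nK(n+K/\gamma')}\le1,\qquad t_M=aM^w.$$
If $\beta>0$, then (6) and (7) give $u/v\ge t_M$ and $u\ge a^2J\beta/t_M$. The function $\varphi(t)/t$ is nondecreasing on $[1,\infty)$. For $t_M\ge1$, inequality (5) therefore yields
$$B\ge u\,\frac{\varphi(t_M)}{t_M}\ge a^2\beta\,\frac{J\varphi(t_M)}{t_M^2}.\tag{8}$$

The last fraction is unbounded in $M$. To see this, note that $\varphi$ is nondecreasing on $[1,\infty)$ and $t_{M+1}\le2^nt_M$. So if $\varphi(t)/t^\alpha$ is unbounded at infinity, it is unbounded along $(t_M)$. In Case S, use $\alpha=2$. In Case C, use $\alpha=2-1/n$ and $J=M\ge t_M^{1/n}$.

Choose $M$ so that (8) forces $\beta\le\gamma'$. This choice does not involve $A$, $\mathcal C$, $D_0$ or $\pi$, and it completes the construction.

**Step 5: Conclusion.** Suppose that $\rho_0<s_0$ and $\sum_j\rho_j\le K/\gamma'$. Let $w$ be the least index with $\rho_w\ge s_w$. It exists because $\rho_n=1$, and it is positive. Since $\rho_j<s_j\le s_{w-1}$ for $j<w$, the event $F_w$ occurs. By Step 4 and Markov's inequality, $\mathbb P_*(\rho_0<s_0)\le\gamma$.

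Put $Q_\pi=\mu_0/\mu_0(\mathcal M)$ and $T_0=K/s_0$. For any measurable sets $G_D$,
$$\sum_D\pi(D)A_D(G_D)\le\gamma+\frac1{s_0}\mathbb E_*[\rho_0\mathbf 1_{\theta\in G_D}]\le\gamma+T_0\sum_D\pi(D)Q_\pi(G_D).\tag{9}$$
This proves the theorem in Case S.

In Case C, the dependence on $\pi$ must still be removed. Take $N$ distinct elements of $\mathcal C$, let $\pi$ be uniform on them, and partition $\mathcal M$ according to which of their output laws has the largest density. By (9), the pointwise maximum of these $N$ laws has mass at most $\gamma N+T_0$.

Assume $\gamma<1/2$ and start from $\sigma=0$. While some $D\in\mathcal C$ has $(A_D-\sigma)_+(\mathcal M)>2\gamma$, replace $\sigma$ by $\max\{\sigma,A_D\}$. After $N\ge1$ replacements,
$$2\gamma N<\sigma(\mathcal M)\le\gamma N+T_0.$$
The procedure therefore stops, with $\sigma(\mathcal M)\le2T_0$. At that point $A_D(G)\le2\gamma+\sigma(G)$ for all $D$ and $G$. Normalizing $\sigma$ and replacing $\gamma$ by $\gamma/2$ gives (3). ∎

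## Appendix B: Proof of Theorem 2

**Part (a).** Lemma 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Assume 1, fix $\delta$, and apply Theorem 1 with $\gamma=1/4$.

For a convex problem, take $\mathcal C=\mathcal P$. Then (3) gives $Q(\mathcal G_D(\delta))\ge1/(2T)$ for every $D\in\mathcal P$.

For a noiseless problem and supercritical $\varphi$, fix $x_0\in\mathcal X$ and let $D^y$ be the point mass at $(x_0,y)$. Put
$$Q=|\mathcal Y|^{-1}\sum_yA_{D^y}.\tag{10}$$
Running a learner on a constant dataset in this way is borrowed from the theory of pure privacy [13]. For $D\in\mathcal P_h$, use $\mathcal C=\mathcal P_h$ and $D_0=D^{h(x_0)}$. Since $T$ does not depend on $h$, this gives $Q(\mathcal G_D(\delta))\ge1/(2T|\mathcal Y|)$ throughout $\mathcal P$.

In both cases, mixing over $\delta$ and applying Lemma 1 gives 3.

**Part (b).** For countable $\mathcal Z$, put
$$H_\alpha(A,D)=\mathbb E\int\Big(\frac{\mathrm dA_Z}{\mathrm dA_D}\Big)^{\alpha}\mathrm dA_D .$$

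**Lemma 2.** *Let $1<\alpha\le2$, $\varphi(t)\le C(1+t^\alpha)$ and $\sup_{D\in\mathcal P}H_\alpha(A,D)<\infty$. Apply $A$ to one of $N$ disjoint blocks of data, chosen uniformly. The output law is unchanged, and the $\varphi$-information tends to zero uniformly on $\mathcal P$ as $N\to\infty$.*

*Proof.* For $A_D$-almost every $\theta$, the new likelihood ratio is an average of $N$ independent copies of the old one, each with mean one. The von Bahr–Esseen inequality [23] states that $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ for independent centered variables. The information generated by $|t-1|^\alpha$ is thus at most $2N^{1-\alpha}(H_\alpha+1)$. Finally, for each $\eta>0$ there is a $C_\eta$ with $\varphi(t)\le\eta+C_\eta|t-1|^\alpha$ for all $t\ge0$. ∎

By (2), $\varphi$-learnability implies TV-learnability. The converse combines correlated sampling, as in [16], with the idea from [10], [12] of releasing only a repeated output.

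Let $\alpha<2$ be as in Definition 2, and put $r=\lceil1/(2-\alpha)\rceil$. Let $A$ be $(\delta,\epsilon)$-optimal with $I_{\rm TV}\le\eta$ on $\mathcal P$. Any countable family of probability measures $(A_z)$ has a coupling $(\Theta_z)$ with $\mathbb P(\Theta_z\ne\Theta_{z'})\le2\,\mathrm{TV}(A_z,A_{z'})$ for all $z,z'$ [24].

Draw this coupling independently of $r$ datasets $Z^1,\dots,Z^r$. Output $\Theta_{Z^1}$ if $\Theta_{Z^1}=\dots=\Theta_{Z^r}$, and a fixed model $\theta_0$ otherwise. Each pair disagrees with probability at most $4\eta$, so the new algorithm is $(\delta,\epsilon+4r\eta)$-optimal.

Condition on the coupling, and let $p_\theta=\mathbb P(\Theta_{Z^1}=\theta)$. The algorithm is now deterministic, with output probabilities $P(\theta)=p_\theta^r$ for $\theta\ne\theta_0$. Its value of $H_\alpha$ is
$$\sum_\theta P(\theta)^{2-\alpha}\le\sum_\theta P(\theta)^{1/r}\le1+\sum_\theta p_\theta=2.$$
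By joint convexity, the bound survives averaging over the coupling. Lemma 2 finishes the proof, since $\delta$, $\epsilon$ and $\eta$ were arbitrary. ∎

## Appendix C: Proof of Theorem 3

Predicting with the affine span of the positive patterns seen so far makes at most $d$ mistakes on $\mathcal H_d$. Corollary 1 thus gives the subcritical claim.

An algorithm for $\mathcal H_d$ gives one for $\mathcal H_{d'}$, $d'<d$, by restriction to a coordinate subspace, and this does not increase information. It remains to treat points, lines and planes. Let $Q_s$ label the patterns independently, each with probability $s$ of receiving label $1$.

**Points are ERM-RER-learnable.** Under $Q_s$, the unique positive pattern receives label $1$ with probability $s$. Given this event, the expected risk is at most $s$. Hence $Q_s(\mathcal G_D(2s))\ge s/2$ for all $D\in\mathcal P$. Mixing over $s$, Lemma 1 gives $\varphi$-learnability for every generator.

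**A counting bound.** The field $\mathbb F$ contains $\mathbb F_q$ for every power $q$ of two. A hyperplane of $\mathbb F_q^d$ is the trace of a hyperplane of $\mathbb F^d$. For a finite set $S$, write $\theta[S]$ for the fraction of $S$ that $\theta$ labels $1$.

Let $L$ be a uniform line in an affine plane $W$ over $\mathbb F_q$. Two distinct random points of $L$ form a uniform pair of distinct points of $W$. Thus $\theta[L]$ has mean $\theta[W]$ and variance at most $1/(4q)$. Define
$$G_{L,W}=\{\theta:\ \theta[L]\ge7/8,\ \theta[W]\le1/2\}.$$
Chebyshev's inequality gives $\mathbb P_L(\theta\in G_{L,W})\le2/q$ for each $\theta$. Hence every probability measure $Q$ satisfies
$$\mathbb E_L\,Q(G_{L,W})\le2/q.\tag{11}$$

**Lines are not learnable for supercritical $\varphi$.** Let $W=\mathbb F_q^2$ with $q\ge4$. Let $D$ put half its mass uniformly on $L$ with label $1$, and half uniformly on $W\setminus L$ with label $0$. Then $\mathcal G_D(1/16)\subseteq G_{L,W}$. Letting $q\to\infty$ in (11) excludes a uniformly coherent measure, and Theorem 2(a) applies.

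**Lines are learnable for critical $\varphi$.** If the dataset has two distinct positive patterns, output the line through the first two. Otherwise sample from $Q_s$, conditioned on giving label $1$ to the positive pattern if there is one.

A fresh negative pattern is mislabeled with probability at most $s$. A fresh positive pattern is mislabeled only if it is absent from the dataset and the dataset has at most one distinct positive pattern. Among $n+1$ points, at most two have this property relative to the other $n$. By exchangeability, the expected risk is at most $s+2/(n+1)$. Markov's inequality gives $(\delta,\epsilon)$-optimality for suitable $s$ and $n$.

Let $\sigma_h$ be the sum of $Q_s/s$ and the point mass at $h$. Every dataset labeled by $h$ satisfies $A_z\le\sigma_h$. Writing $a_z=\mathrm dA_z/\mathrm d\sigma_h\le1$ gives
$$H_2(A,D)=\int\frac{\mathbb Ea_Z^2}{\mathbb Ea_Z}\,\mathrm d\sigma_h\le1+\frac1s\qquad\text{for }D\in\mathcal P_h.$$
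A critical generator satisfies $\varphi(t)\le C(1+t^2)$, so Lemma 2 applies.

**Planes are not learnable for critical $\varphi$.** Suppose that $A$ has size $n$, is $(1/16,1/4)$-optimal for $\mathcal H_3$, and has $I_\varphi\le B$ on $\mathcal P$. Let $V=\mathbb F_q^3$ with $q\ge64$. Choose uniformly a pair $L\subset W$ consisting of a line and a plane of $V$.

Let $D_{L,W}\in\mathcal P$ put half its mass uniformly on $L$ with label $1$, and half uniformly on $V\setminus W$ with label $0$. For fixed $W$, these distributions share a ground truth. Apply Theorem 1 to the convex family of that ground truth, with $\gamma=1/4$. Together with (11), it gives
$$\mathbb E\,A_{D_{L,W}}(G_{L,W})\le\frac14+\frac{2T}q,\tag{12}$$
where $T$ does not depend on $W$ or $q$.

For a lower bound, define $D_L$ in the same way, but with negative patterns uniform on all of $V$. This distribution is not in $\mathcal P$ and serves only for comparison. It satisfies $\mathrm{TV}(A_{D_L},A_{D_{L,W}})\le n/q$. By optimality on $D_{L,W}$, the event
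$$\theta[L]\ge7/8,\qquad\theta[V]\le1/8+1/q\tag{13}$$
has $A_{D_L}$-probability at least $3/4-n/q$.

When $\theta\sim A_{D_L}$, it is independent of $W$ given $L$. The $q+1$ planes through $L$ partition $V\setminus L$. So, on (13),
$$\mathbb E\big[\theta[W]\,\big|\,L,\theta\big]\le\theta[V]+1/q\le1/6.$$
By Markov's inequality, $\theta[W]\le1/2$ with conditional probability at least $2/3$. Changing back from $D_L$ to $D_{L,W}$ gives
$$\mathbb E\,A_{D_{L,W}}(G_{L,W})\ge\frac12-\frac{2n}q.$$
This contradicts (12) for large $q$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Take $Q$ from (10). Given $D\in\mathcal P_h$, put $y=h(x_0)$, $G=\mathcal G_D(1/4)$ and $D'=(1-4\delta)D^y+4\delta D\in\mathcal P_h$. Optimality gives $A_{D'}(G)\ge3/4$. Under $D'$, the dataset consists of $n$ copies of $(x_0,y)$ with probability at least $(1-4\delta)^n$. Data processing gives
$$\mathtt L(A,D')\ge(1-4\delta)^n\,\mathrm{KL}(A_{D'}\|A_{D^y})\ge(1-4\delta)^n\Big(\frac34\log\frac1{2Q(G)}-\log2\Big).$$
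Take the supremum over $D$ and use (4).

**Part (b).** The following lemma is essentially contained in [13], [14]. With Markov's inequality, it also shows that $\kappa<\infty$ yields a uniformly coherent measure.

**Lemma 3.** *Let $\kappa<\infty$, $0<\eta<1$ and $K=(\kappa+1)(8\log(1/\eta)+2)$. There are probability measures $Q$ and $(Q_h)_{h\in\mathcal H}$ such that $Q_h\le e^KQ$ and $Q_h\{\theta(x)\ne h(x)\}\le\eta$ for all $h$ and $x$.*

*Proof.* Choose $Q'$ attaining (4) to within $1$. The probability measures $P\le e^{\kappa+1}Q'$ form a weakly compact convex set. Each map $P\mapsto P\{\theta(x)\ne h(x)\}$ is affine and continuous on it. For every distribution of $x$, conditioning $Q'$ on the corresponding set $\mathcal G_D(1/4)$ gives a member with average error at most $1/4$. The minimax theorem gives a member $P_h$ with error at most $1/4$ at every $x$.

Let $r$ be the least odd integer with $r\ge8\log(1/\eta)$. Let $Q_h$ and $Q$ be the laws of the pointwise majority of $r$ independent draws from $P_h$ and $Q'$, respectively. Then $Q_h\le e^{r(\kappa+1)}Q$, and Hoeffding's inequality bounds the error by $e^{-r/8}\le\eta$. ∎

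*Construction.* Apply Lemma 3 with $\eta=\delta\epsilon$, and put
$$\Lambda=K+\log\frac3\epsilon,\qquad k=\Big\lceil200\log\frac{2\Lambda}\epsilon\Big\rceil,\qquad\tau=2e^{-k/200}\le\frac\epsilon\Lambda .$$
Run the replicable algorithm with one seed on $k$ disjoint blocks. The total size $n=mk$ satisfies the stated bound. Let $N_h$ count the blocks that return $h$, and set
$$u_h=(1-\epsilon)\,\mathbf 1\{N_h>k/2\}\exp\Big(-\frac{(0.8k-N_h)_+^2}k\Big).$$
At most one $u_h$ is nonzero. Output a sample from $\sum_hu_hQ_h+(1-\sum_hu_h)Q$.

By joint convexity, it suffices to bound the lautum information for a fixed seed and then average. Fix the seed, and let $p_h$ be the probability that a block returns $h$. Let $h_*$ maximize $p_h$, and write $p=p_{h_*}$. Since $\sum_hp_h^2\le p$, replicability and Markov's inequality show that the seeds with $p<0.9$ have probability at most $10\epsilon$.

Let $\mathcal E$ be the event that $|N_h/k-p_h|\le0.1$ for all $h$. By [25], an empirical distribution function of $k$ points deviates by more than $s$ in supremum norm with probability at most $2e^{-2ks^2}$. Ordering $\mathcal H$ and taking $s=0.05$ gives $\mathbb P(\mathcal E^c)\le\tau$.

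*Accuracy.* If $p\ge0.9$ and $\mathcal E$ occurs, then $u_{h_*}=1-\epsilon$. The risk therefore exceeds $2\delta$ only in one of the following events:

- $p<0.9$, with probability at most $10\epsilon$;
- $p\ge0.9$ and $\mathsf R_D(h_*)>\delta$, with probability at most $2\epsilon$;
- $\mathcal E$ fails, with probability at most $\epsilon$;
- none of these occurs but the sample is taken from $Q$, with probability at most $\epsilon$;
- a sample from $Q_{h_*}$ disagrees with $h_*$ on patterns of probability greater than $\delta$, with probability at most $\epsilon$.

These add up to $15\epsilon$.

*Lautum information.* Put $u=u_{h_*}$ if $p>0.6$, and $u=0$ otherwise. Let $\bar u=\mathbb Eu$ and $\bar v=\mathbb E[1-\sum_hu_h]$. For the fixed seed,
$$A_D=\bar u\,Q_{h_*}+\bar v\,Q+\omega,\qquad\omega=\sum_{h:\,p_h\le0.6}(\mathbb Eu_h)\,Q_h .$$
On $\mathcal E$, every $h$ in the last sum has $N_h\le0.7k$, and so $u_h\le e^{-k/100}\le\tau$. Thus $\omega(\mathcal M)\le2\tau$. Also, $\omega\le e^KQ$ and
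$$A_z\ge uQ_{h_*}+\epsilon Q\ge(u+e^{-\Lambda})Q_{h_*}+\frac\epsilon3Q+\frac\epsilon3Q.$$
The log-sum inequality, applied to these two decompositions, gives
$$\mathrm{KL}(A_D\|A_z)\le\bar u\log\frac1{u+e^{-\Lambda}}+\bar v\log\frac3\epsilon+2\tau\Lambda.\tag{14}$$

The first term vanishes if $p\le0.6$. Otherwise, $N_{h_*}>k/2$ on $\mathcal E$, so its expectation is at most
$$\tau\Lambda+2\epsilon+\bar u\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac{(0.8k-N_{h_*})_+^2}k\Big].\tag{15}$$
The last term of (15) vanishes if $p\ge0.9$. In general, put $t=\sqrt k\,(0.8-p)_+$. The expectation in (15) is at most $t^2+1/4$. Hoeffding's inequality gives $\bar u\le e^{-t^2/4}+e^{-t^2/2}$. Their product is less than $4$.

Finally, $\bar v\le2\epsilon+\mathbf 1\{p<0.9\}$. Averaging (14) over datasets and seeds yields
$$\mathtt L(A,D)\le45\epsilon+12\epsilon\log\frac3\epsilon\le24\,\epsilon\log\frac3\epsilon,$$
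where the last step uses $\epsilon<1/15$. ∎
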